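# Optimal Almost Sure Convergence Rates of Networked Policy Gradient over Time-Varying Networks in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aydın and Eksin proved that networked policy gradient play drives the gradient of the potential to zero almost surely, with no rate, and has iteration complexity approaching $\mathcal O(\epsilon^{-2})$. We give a networked algorithm whose played parameters satisfy $\|\nabla\Phi(\theta_t)\|=\mathcal O(\sqrt{\log\log t/\log t})$ almost surely and whose iteration complexity is $\mathcal O(\epsilon^{-3/2})$. This almost sure rate is optimal among algorithms of polynomial complexity. Without the restriction on complexity, we characterize the attainable rates by an integral test. In particular, $(\log t\log\log t)^{-1/2}$ is attainable, and neither exponent can be improved. Methods with bounded steps, including the original one, admit no almost sure rate at all. State and action spaces are general, and the only regularity conditions are bounded rewards and Lipschitz score functions.

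## I. Introduction

Markov games model agents that pursue their own rewards in a shared dynamic environment [2]. In a Markov potential game, one function records the effect of every unilateral change of policy. Its gradient therefore measures the agents' first-order incentives to deviate.

Aydın and Eksin [1] study such games when each policy depends on the parameters of all agents. Their agents take stochastic gradient steps and track one another's parameters over a time-varying network. They prove that $\nabla\Phi(\theta_t)\to0$ almost surely. For stepsizes of order $t^{-\beta}$ with $\beta\in(1/2,1)$, they also show that one of the first $\mathcal O(\epsilon^{-1/(1-\beta)})$ iterates has $\mathbb E\|\nabla\Phi\|^2\le\epsilon$. Neither result says how fast the incentives vanish along the whole sequence of policies being played.

In this paper, we determine that speed. Our agents follow an ascent path without playing its steep parts. They play a point where the gradient is small, examine the path ahead by importance sampling, and move only when they find another such point. With $t$ episodes they can see a distance of order $\sqrt{\log t/\log\log t}$. A steep stretch of that length raises the potential, and the potential is bounded.

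We show that every regular rate passing an integral test is attained almost surely (Theorem 1). A slightly slower rate is attained together with iteration complexity $\mathcal O(\epsilon^{-3/2})$ (Theorem 2). Both almost sure guarantees are best possible (Theorem 3). The upper bounds rest on moment bounds for importance weights (Lemma 1), exact agreement of beliefs (Lemma 2), and an ascent inequality (Lemma 3). The lower bounds use a potential with a hidden ridge (Lemma 5).

### A. Related Literature and Contributions

For finite potential games and their variants, policy gradient methods have Nash equilibrium guarantees [3], [4], also under restricted communication [5]. These results use tabular structure. For general parametrizations, stationarity is the usual target.

Almost sure convergence of stochastic gradient methods to stationarity is classical [6], and holds for single-agent policy gradient [7]. The almost sure nonconvex rates in [8], [9] concern the best iterate so far. Last-iterate rates are known under gradient domination [10], [11]. We know of no earlier almost sure last-iterate rate for policy gradient without additional structure of this kind.

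Variance reduction with importance weights [12] gives complexity $\mathcal O(\epsilon^{-3/2})$, in the squared-norm convention of [1], for one agent [13] and for cooperative networks [14], [15]. Those analyses assume that the weights have bounded variance. Paczolay et al. [16] remove this assumption for one agent, and prove a matching lower bound in an oracle model. The exponent $3/2$ is thus known in these settings. Theorem 2 obtains it for networked games jointly with the optimal almost sure rate.

We borrow several tools. The recursive gradient estimator is from SARAH [17], and its use with normalized steps is from SPIDER [18]. Evaluating or improving a policy by importance sampling before deploying it appears in [19], [20]. Reproducing updates from shared seeds and scalar returns is from [21].

Our contributions are the following.

1) *Almost Sure Rates:* We strengthen [1, Theorem 1] to a rate that covers every played iterate. One algorithm does so while also lowering the complexity in [1, Theorem 2] to $\mathcal O(\epsilon^{-3/2})$.

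2) *Optimality:* We give a necessary and sufficient condition for a regular rate to be attainable, both with and without polynomial complexity. The lower bounds apply to centralized algorithms as well.

3) *Separation from Bounded-Step Methods:* We show that the algorithm of [1] can be slower than any prescribed rate. A change of algorithm is therefore necessary.

## II. Policy Learning in Markov Potential Games

### A. Notation

The set of agents is $\mathcal N=\{1,\dots,N\}$. Norms are Euclidean, $x_+=\max\{x,0\}$, and $\asymp$ denotes equality up to constant factors. For $u\ge3$, define the increasing function
$$\lambda(u)=\sqrt{u/\log u}.$$
The constant in an almost sure $\mathcal O(\cdot)$ bound may be random.

### B. Markov Potential Games

The game has standard Borel state and action spaces, a commonly observed state, a discount factor $\gamma\in(0,1)$, and a fixed initial state $s_0$. The joint parameter is $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^M$, and $\nabla_i$ is the gradient in $\theta_i$. Given the state, agents act independently with densities $\pi_{n,\theta}(a_n|s)$. These are differentiable in $\theta$, and the sets on which they are positive do not depend on $\theta$. Writing $\Pi_\theta$ for the joint policy, the utility of agent $i$ is
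$$u_i(\theta)=\mathbb E_{\Pi_\theta}\sum_{h\ge0}\gamma^hr_i(s_h,a_h).$$

**Definition 1.** The game is a *Markov potential game* if some $\Phi:\mathbb R^M\to\mathbb R$ satisfies $\nabla_i\Phi=\nabla_iu_i$ for all $i$.

**Assumption 1.** $|r_i(s,a)|\le R$ for all $i,s,a$, where $R>0$.

**Assumption 2.** For all $i,n,s,a_n$, the map $\theta\mapsto\nabla_i\log\pi_{n,\theta}(a_n|s)$ is $\mathcal L$-Lipschitz, where $\mathcal L>0$.

**Remark 1.** The score moment bounds assumed in [1] follow from Assumption 2. Let $\psi=\nabla_i\log\pi_{n,\theta}(a_n|s)$, and perturb block $i$ by $\zeta$. Taylor's inequality gives $\pi_{n,\theta+\zeta}\ge\pi_{n,\theta}\,e^{\zeta^\top\psi-\mathcal L\|\zeta\|^2/2}$, so $\mathbb Ee^{\zeta^\top\psi}\le e^{\mathcal L\|\zeta\|^2/2}$. Expanding at $\zeta=0$ shows that
$$V^2:=\sup_{i,n,s,\theta}\mathbb E\|\psi\|^2\le M\mathcal L.$$

We use the constants
$$\bar{\mathcal L}=N^{3/2}\mathcal L,\qquad \rho=\frac16\sqrt{\frac{1-\gamma}{\bar{\mathcal L}}},\qquad \Delta=\frac{2NR}{1-\gamma}.$$
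Changing one block at a time shows that $\sup\Phi-\inf\Phi\le\Delta$.

## III. Policy Gradient Play with Networked Agents

### A. Gradient Estimation at a Distance

Each iteration consists of one episode from $s_0$. Its length $H\ge1$ is drawn independently, with $\mathbb P(H=h)=(1-\gamma)\gamma^{h-1}$. The *record* of the episode consists of its states, its actions, and the last rewards $\hat r_i=r_i(s_{H-1},a_{H-1})$. Thus $u_i(\theta)=\mathbb E_\theta[\hat r_i]/(1-\gamma)$.

For a record generated under $\Pi_x$ and any $z\in\mathbb R^M$, put
$$\ell_z=\sum_{h<H}\sum_{n\in\mathcal N}\log\pi_{n,z}(a_{n,h}|s_h),\qquad w_z=e^{\ell_z-\ell_x},\qquad G(z)=\Big(\frac{\hat r_i\,w_z\nabla_i\ell_z}{1-\gamma}\Big)_{i\in\mathcal N}.$$
For a horizon cap $h\in(0,\infty]$, let $G^h(z)=\mathbb 1_{\{H\le h\}}G(z)$.

A *pass* extends an ascent path by a length of at most $\rho$ while the agents keep playing one fixed parameter.

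**Algorithm 1: One Pass**

*Input:* played parameter $x$, start $z_0$, integer $q$, cap $h$, allowance $\alpha\ge0$. All records are generated under $\Pi_x$.

1. Let $v_0$ be the mean of $G^h(z_0)$ over $q^2$ fresh records.
2. For $j=0,\dots,q-1$:
   - Set $z_{j+1}=z_j+(\rho/q)\,v_j/\|v_j\|$, with $0/0=0$.
   - Let $v_{j+1}$ be $v_j$ plus the mean of $G^h(z_{j+1})-G^h(z_j)$ over $q$ fresh records.
3. Let $j^*$ minimize $\|v_j\|$ over $j<q$. Return the *end point* $z_q$, the *rest point* $z_{j^*}$, and the *label* $g=\|v_{j^*}\|+\alpha$.

### B. Beliefs and Information Exchange

Agents communicate after each episode over a deterministic sequence of graphs. We keep the connectivity condition of [1].

**Assumption 3.** The edges that occur infinitely often form a connected graph, and each of them occurs in every window of $T_{\mathcal G}$ iterations.

The agents need not know $T_{\mathcal G}$. Agent $i$ acts according to its own copy $\hat\theta^i_t$ of the joint parameter. Block $i$ of $\theta_t$ is block $i$ of $\hat\theta^i_t$.

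Records are collected in *rounds*. Round $p$ has a due time $S_p$ and a spacing $D_p$, with $S_1=D_1=1$.

- All agents are initially *ready* for round 1. An agent is ready for round $p>1$ once it starts an iteration holding all $N$ reports of round $p-1$. It can then compute $S_p$ and the parameter that Algorithm 2 below plays next.
- At the first iteration $t\ge S_p$ at which it is ready, it replaces its copy by that parameter and plays. It reports $\hat r_i$ if $t=S_p$, and "late" otherwise.
- If no report is late, the round is *valid*: the episode at $S_p$ supplies the next record, and $D_{p+1}=D_p$. Otherwise the round is *void* and $D_{p+1}=2D_p$. In both cases $S_{p+1}=S_p+D_{p+1}$.
- Over every active edge, an agent forwards the reports it holds from the two latest rounds it has heard of.

**Remark 2.** As in [1], agents know the form of all policies and share a random seed. We use the seed for actions as well as horizons, so each agent can reconstruct the joint actions of a valid round without observing them. Unlike the algorithm of [1], ours uses the bounds $R$ and $\mathcal L$, and it discards the initial beliefs in favor of the common starting point $0$.

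### C. Networked Policy Gradient Play with Lookahead

**Definition 2.** A *rate function* is a nonincreasing $f:[3,\infty)\to(0,\infty)$ with $\inf_uf(2u)/f(u)>0$. It describes the rate $f(\log t)$, which we call *regular*.

Every rate function has an exponent $b>0$ such that $f(u)\ge u^{-b}$ for large $u$. The algorithm runs in stages $k=3,4,\dots$, with reach and horizon cap
$$m_k=\frac{\lambda(k)}{\sqrt{b+1}},\qquad h_k=\frac{2(b+1)\log k}{1-\gamma}.$$
Its two versions use different thresholds $\tau_k$ and numbers of passes $P_k$.

- *Patient version:* given $f$ and $b$, take $\tau_k=f(k)$ and $P_k=2^{\lceil k/2\rceil}$.
- *Fast version:* take $b=1$, $\tau_k=4\Delta/(\rho m_k)$ and $P_k=2^k$.

In both versions, $\tau_k\ge k^{-b}$ for large $k$.

**Algorithm 2: Lookahead Play** (run identically by every agent)

Keep a list of passes, one of which is the *base*. Initially the list holds only a dummy base, with end point and rest point $0$. In stage $k$:

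1. In the fast version only, delete all passes after the base.
2. Repeat $P_k$ times:
   - Find the last pass that is the base or has label at most $\tau_k$. Let $x$ be its rest point and $j$ the number of passes after it.
   - If $j\ge m_k$, call the stage *blocked* and go to step 4.
   - Otherwise append a pass that plays $x$, starts at the last end point, and has $q=2^k$. If $j=0$, the pass is *near* and uses $(h,\alpha)=(\infty,0)$. If $j>0$, it is *far* and uses $(h,\alpha)=(h_k,\tau_k/4)$.
3. Call the stage *complete*. Using the seed, draw the new base uniformly from the $P_k/2$ passes of this stage with the smallest labels.
4. Play the rest point of the base until the stage has consumed $3\cdot8^k$ records.

The passes of a stage consume at most $2\cdot8^k$ records, so step 4 is never empty.

## IV. Convergence Rates of Networked Policy Gradient Play

For a rate function $f$, define
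$$I(u,u')=\int_u^{u'}\frac{f(\zeta)}{\sqrt{\zeta\log\zeta}}\,d\zeta .$$
The decisive condition is
$$\liminf_{u\to\infty}I(u,e^u)>0.\tag{1}$$

**Theorem 1.** Consider a Markov potential game under Assumptions 1–3, and let $f$ be a rate function satisfying (1). The patient version has $\hat\theta_t^i=\theta_t$ for every $i$ and all large $t$, and
$$\|\nabla\Phi(\theta_t)\|=\mathcal O\big(f(\log t)\big)\quad\text{almost surely}.$$

Following [1], let $T_\epsilon$ be the first $t$ with $\mathbb E\|\nabla\Phi(\theta_t)\|^2\le\epsilon$.

**Theorem 2.** In a Markov potential game under Assumptions 1–3, the fast version satisfies
$$\|\nabla\Phi(\theta_t)\|=\mathcal O\left(\sqrt{\frac{\log\log t}{\log t}}\right)\quad\text{almost surely},\qquad T_\epsilon=\mathcal O(\epsilon^{-3/2}).$$
The constant in the second bound depends only on $N,R,V,\mathcal L,\gamma$ and $T_{\mathcal G}$.

For the converse, an *episodic algorithm* is any rule that chooses $\theta_t$ from all past observations and independent randomness. It then observes one fresh rollout of $\Pi_{\theta_t}$ from $s_0$, of any length. It may know everything about the game except the rewards.

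**Theorem 3.** Fix $N$ and $\gamma$. There is a class of Markov potential games, satisfying Assumptions 1–2 with $R=1$ and an absolute constant $\mathcal L$, for which the following hold.

(a) Let the rate function $f$ violate (1). For every episodic algorithm, some game in the class has
$$\limsup_{t\to\infty}\frac{\|\nabla\Phi(\theta_t)\|}{f(\log t)}=\infty\quad\text{almost surely}.\tag{2}$$

(b) Let the rate function $f$ satisfy $\liminf_{u\to\infty}f(u)\lambda(u)=0$. If an episodic algorithm has $T_\epsilon$ polynomially bounded in $1/\epsilon$ on each game in the class, then (2) holds for some game in the class.

(c) For every positive nonincreasing $\varphi(t)\to0$, there is a game in the class in which every sequence with $\sup_t\|\theta_{t+1}-\theta_t\|<\infty$ satisfies $\limsup_t\|\nabla\Phi(\theta_t)\|/\varphi(t)=\infty$.

The proofs are in the Appendix. In these games only agent 1 has a nontrivial policy, and it depends only on $\theta_1$. Beliefs therefore play no role, and the lower bounds cover networked algorithms.

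By Theorems 1 and 3(a), **a regular rate $f(\log t)$ is attainable if and only if (1) holds**. For example, $(\log t)^{-a}(\log\log t)^{-a'}$ with $a>0$ is attainable exactly when $a<1/2$, or when $a=1/2$ and $a'\le1/2$. In particular, no power of $1/t$ is attainable. By Theorems 2 and 3(b), a regular rate is attainable with polynomial complexity if and only if it is $\Omega(\sqrt{\log\log t/\log t})$.

Part (c) applies to the algorithm of [1]. Its stepsizes are square summable and its gradient estimates have bounded second moments, so its steps tend to zero almost surely.

### A. Key Intermediate Results

Below, $C$ denotes constants depending only on $N,R,V,\mathcal L,\gamma$ and, for the patient version, on $f$ and $b$. The same applies to the threshold implicit in "large $k$" in Lemma 3.

**Lemma 1 (Importance-Weighted Gradients).** Suppose Assumptions 1–2 hold. Let $\|z-x\|\le d$ and $\|z'-x\|\le d$, and put $K_H(d)=CH^4(1+d)^2e^{H\bar{\mathcal L}(d+\rho)^2}$. Then
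$$\mathbb E_x\big[\|G(z)\|^2\,\big|\,H\big]\le K_H(d),\qquad \mathbb E_x\big[\|G(z)-G(z')\|^2\,\big|\,H\big]\le K_H(d)\|z-z'\|^2.\tag{3}$$
Moreover:

(i) $\mathbb EK_H(2\rho)\le C$, and $\mathbb E_xG(z)=\nabla\Phi(z)$ whenever $\|z-x\|\le2\rho$.

(ii) $\|\nabla\Phi\|\le C$, and $\nabla\Phi$ is $L$-Lipschitz for some $L\le C$.

(iii) $\|\mathbb E_xG^h(z)-\nabla\Phi(z)\|\le C\gamma^{h/2}$ for all $x,z$ and all finite $h$.

The proof is in Appendix A.

**Lemma 2 (Agreement of Beliefs).** Suppose Assumption 3 holds. Let $D_0=NT_{\mathcal G}$ and $D=2D_0(2+\log_2D_0)$. Then $D_p\le D$ for all $p$, and at most $\log_2D$ rounds are void. The due times and the set of valid rounds are deterministic. If round $p$ is valid, all copies equal its parameter for $S_p\le t<S_{p+1}$.

*Proof.* While some agent lacks a report of round $p$, it has not reported in round $p+1$, so no report of round $p+2$ exists. Reports of round $p$ are therefore still being forwarded. Each reaches a new agent in every window of $T_{\mathcal G}$ iterations until all agents hold it.

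Let $S_p+\nu_p$ be the time of the last report of round $p$. Then
$$\nu_1=0,\qquad \nu_{p+1}\le(\nu_p+D_0-D_{p+1})_+,$$
and round $p$ is void exactly when $\nu_p>0$. The lag can increase only on entering a void round with spacing below $D_0$, and then by at most $D_0$. Void rounds double the spacing, so this happens at most $1+\log_2D_0$ times. Hence $\nu_p\le D_0(1+\log_2D_0)$.

A void round $p+1$ has $D_{p+1}<\nu_p+D_0\le D/2$, which gives both bounds. The timing never depends on the rewards. Finally, no agent adopts the next parameter before $S_{p+1}$. ∎

Each record is thus a fresh sample under the requested parameter. The $n$th record is generated between iterations $n$ and $D(n+\log_2D)$. In particular, the stage in progress at iteration $t$ satisfies
$$k\asymp\log t.\tag{4}$$

Index the passes by $l$, and write $x_l,y_l,g_l,\alpha_l$ for their rest points, end points, labels and allowances. Define the *excess error* of pass $l$ by
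$$\varepsilon_l=\Big(\max_{j<q}\|v_j-\nabla\Phi(z_j)\|+L\rho/q-\alpha_l\Big)_+ .$$
Let $\mathbb E_l$ denote expectation given the history before that pass.

**Lemma 3 (Change of the Potential).** Suppose Assumptions 1–3 hold. Every pass satisfies
$$\|\nabla\Phi(x_l)\|\le g_l+\varepsilon_l,\qquad \Phi(y_l)-\Phi(y_{l-1})\ge\rho(g_l-2\alpha_l-\varepsilon_l),\tag{5}$$
where $l-1$ denotes its predecessor in the list. Every run of consecutive passes that begins with a near pass satisfies
$$\sum_lg_l\le2\Delta/\rho+2\sum_l\varepsilon_l.\tag{6}$$
For large $k$, every pass of stage $k$ satisfies
$$\mathbb E_l\varepsilon_l\le C2^{-k},\qquad \mathbb E_l\varepsilon_l^2\le\begin{cases}C4^{-k}&\text{if it is near},\\ C2^{-3k/2}&\text{if it is far}.\end{cases}\tag{7}$$

*Proof.* The first part of (5) is the triangle inequality. By Lemma 1(ii),
$$\Phi(z_{j+1})-\Phi(z_j)\ge\frac\rho q\Big(\|v_j\|-\|v_j-\nabla\Phi(z_j)\|-\frac{L\rho}{2q}\Big)\ge\frac\rho q(g_l-2\alpha_l-\varepsilon_l).$$
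Summing over $j$ gives the second part.

A far pass of stage $k$ follows a pass whose label exceeds $\tau_k$, so it has $2\alpha_l\le g_{l-1}/2$. Summing (5) over the run gives $\Delta/\rho\ge\frac12\sum g_l-\sum\varepsilon_l$, which is (6).

For (7), let $\mu(z)=\mathbb E_xG^h(z)$. Since batches are fresh, $v_j-\mu(z_j)$ is a martingale. Suppose the pass stays within distance $d$ of $x$, and put $K=\mathbb E[\mathbb 1_{\{H\le h\}}K_H(d)]$. By (3), the martingale has second moment at most
$$\frac K{q^2}+q\cdot\frac Kq\Big(\frac\rho q\Big)^2 .$$
By Doob's inequality, $Y=\max_{j<q}\|v_j-\mu(z_j)\|+L\rho/q$ satisfies $\mathbb E_lY^2\le C(1+K)4^{-k}$.

For a near pass we can take $d=2\rho$. Then $K\le C$ and $\varepsilon_l=Y$ by Lemma 1(i), and (7) follows.

For a far pass we can take $d=(m_k+2)\rho$. The exponent in $K_H(d)$ is at most
$$h_k\bar{\mathcal L}\rho^2(m_k+3)^2=\frac{(b+1)\log k}{18}(m_k+3)^2=(1+o(1))\frac k{18},$$
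so $K\le C2^{k/2}$. By Lemma 1(iii), the bias is at most $Ck^{-b-1}\le\tau_k/8$ for large $k$. Hence
$$\varepsilon_l\le(Y-\tau_k/8)_+\le\min\{Y,\,8Y^2/\tau_k\}.$$
Since $\mathbb E_lY^2\le C2^{-3k/2}$ and $\tau_k\ge k^{-b}$, both bounds in (7) follow. ∎

Let $\mathcal A_k$ be the event that every pass of stage $k$ has $\varepsilon_l\le2^{-k/8}$. A stage has at most $2^k$ passes, so (7) and Markov's inequality give, for large $k$,
$$\mathbb P(\mathcal A_k^c\mid\text{earlier stages})\le C2^{-k/4}.\tag{8}$$
By the Borel–Cantelli lemma, almost surely $\mathcal A_k$ holds for all large $k$.

**Lemma 4 (Rate Functions).** Let $f$ be a rate function. For large $u$ and all $u'\ge u$,
$$I(u,u')\asymp\int_u^{u'}f\,d\lambda,\qquad I(u/2,u)\asymp I(u,2u)\asymp f(u)\lambda(u).\tag{9}$$
For each $c>0$, condition (1) is equivalent to $\liminf_{u\to\infty}I(u,e^{cu})>0$.

*Proof.* We have $\lambda'(u)\asymp(u\log u)^{-1/2}$, and $f$ varies by a bounded factor on $[u/2,2u]$. This gives (9). For fixed $c$, the quantities $I(u,e^{cu})$ and $I(cu,e^{cu})$ differ by $\mathcal O(f(u)\lambda(u))$. By (9), each is at least a constant times $f(u)\lambda(u)$. They are therefore comparable. ∎

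The last lemma says that an algorithm must either take short steps into unexplored territory or play large gradients infinitely often.

**Lemma 5 (Hidden Ridge).** Let $(\beta_n)_{n\ge0}$ be nonnegative and summable, and let $\delta=\gamma/100$. There are identical-interest games $\Gamma_\omega$, with $R=1$ and an absolute constant $\mathcal L$, whose potentials depend only on $\theta_1=(x,y)\in\mathbb R^2$ and have the following properties.

(i) For some $c_1>0$, all $\omega$ and all $\theta$, we have $\|\nabla\Phi(\theta)\|\ge c_1\beta_{\lfloor|x|\rfloor}$.

(ii) Let $f\to0$ be a rate function, and let $h(t)$ be the largest integer with $\delta^{h(t)}\ge\sqrt{f(\log t)}$. For every episodic algorithm there is an $\omega$ such that, almost surely on the event $\mathcal B=\{\|\nabla\Phi(\theta_t)\|=\mathcal O(f(\log t))\}$,
$$|x_t|\le\max_{t'<t}|x_{t'}|+2+\sqrt{3\log t/h(t)}\quad\text{for all large }t.\tag{10}$$

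The proof is in Appendix B.

## V. Conclusions

We characterized the regular rates at which the policies played in a networked Markov potential game can approach stationarity almost surely. The answer is set by how far importance sampling can see and by the bounded range of the potential. The best rate compatible with polynomial complexity is $\sqrt{\log\log t/\log t}$, and it is attained together with complexity $\mathcal O(\epsilon^{-3/2})$. As in [1], the guarantees concern stationarity, which for general policy classes is weaker than Nash equilibrium.

## Appendix

### A. Proof of Lemma 1

Condition on $H$, and write $\Psi_z=\nabla\ell_z$ and $\Lambda=H\bar{\mathcal L}$. The map $z\mapsto\Psi_z$ is $\Lambda$-Lipschitz. By Minkowski's inequality, $\mathbb E_z\|\Psi_z\|^2\le H^2N^3V^2$ for every $z$.

Taylor's inequality reads $|\ell_{z+\zeta}-\ell_z-\zeta^\top\Psi_z|\le\Lambda\|\zeta\|^2/2$. Hence every nonnegative function $Y$ of the record satisfies
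$$\mathbb E_z\big[e^{\zeta^\top\Psi_z}Y\big]\le e^{\Lambda\|\zeta\|^2/2}\,\mathbb E_{z+\zeta}[Y]\quad\text{for all }\zeta.\tag{11}$$

Now put $\zeta=z-x$, and let $o$ be a unit vector. Taylor's inequality also gives $w_z\le e^{\zeta^\top\Psi_z+\Lambda d^2/2}$. We combine this with $\mathbb E_x[w_z^2\,\cdot\,]=\mathbb E_z[w_z\,\cdot\,]$, the bound $1+a^2\le e^a+e^{-a}$, and (11) at $\zeta\pm\rho o$:
$$\mathbb E_x\Big[w_z^2\big(1+\rho^2(o^\top\Psi_z)^2\big)Y\Big]\le e^{\Lambda(d+\rho)^2}\sum_\pm\mathbb E_{z+\zeta\pm\rho o}[Y].\tag{12}$$
Take $Y=1+\|\Psi_z\|^2$. Since $\|\Psi_z\|\le\|\Psi_{z+\zeta\pm\rho o}\|+\Lambda(d+\rho)$, the sum in (12) is at most $CH^2(1+d)^2$.

The vector $G(z)$ is obtained from $\nabla w_z=w_z\Psi_z$ by multiplying its blocks by numbers of modulus at most $R/(1-\gamma)$. These numbers do not depend on $z$. Thus (12) gives the first bound in (3).

Along a line with direction $o$, the map $z\mapsto w_z\Psi_z$ is locally Lipschitz. Almost everywhere, its derivative has norm at most $w_z(|o^\top\Psi_z|\,\|\Psi_z\|+\Lambda)$. By (12), this quantity has second moment at most $CH^4(1+d)^2e^{\Lambda(d+\rho)^2}$ on the segment from $z$ to $z'$. Integrating along the segment gives the second bound in (3).

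Since $9\bar{\mathcal L}\rho^2=(1-\gamma)/4$ and $\gamma e^{(1-\gamma)/4}<1$, we have $\mathbb EK_H(2\rho)\le C$. So, without conditioning on $H$, the map $z\mapsto\nabla w_z$ is bounded and Lipschitz in $L^2$ on the ball $\|z-x\|\le2\rho$. Fubini's theorem along segments then justifies differentiating $u_i(z)=\mathbb E_x[\hat r_iw_z]/(1-\gamma)$ under the expectation. Together with Definition 1, this proves (i). The bounds are uniform in $x$, which proves (ii).

For (iii), a change of measure shows that $\mathbb E_xG^h(z)$ does not depend on $x$. Take $x=z$. By (i) and the Cauchy–Schwarz inequality, the bias is at most $C\,\mathbb P(H>h)^{1/2}\le C\gamma^{h/2}$. ∎

### B. Proof of Lemma 5

*The potential.* Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{n\in\mathbb Z}\chi(x-n)=1$. Choose a smooth, compactly supported $\tilde\chi\ge0$ equal to $1$ on $[-1,1]$. Define $F$ by
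$$F(0)=0,\qquad F'(x)=\sum_{n\in\mathbb Z}\beta_{|n|}\tilde\chi(x-n).$$
Then $F,F',F''$ are bounded, and $F'(x)\ge\beta_{\lfloor|x|\rfloor}$.

Let $\omega=(\omega_{n,h})_{n\in\mathbb Z,\,h\ge1}$ be an array of signs. We call $n$ the site and $h$ the depth. Put
$$\eta_h(x)=\sum_{j=1}^h\delta^j\sum_n\omega_{n,j}\chi(x-n),\qquad \eta=\eta_\infty .$$
For a small $c>0$, we will realize the potential
$$\Phi=c\,\big[F(x)+\cos(y-\eta(x))\big].\tag{13}$$
It satisfies $\partial_x\Phi+\eta'\,\partial_y\Phi=cF'$. Since $\eta'$ is uniformly bounded, (i) follows.

By telescoping, $\cos(y-\eta)=\cos y+\sum_{n,h}\phi_{n,h}$, where
$$\phi_{n,h}=\chi(x-n)\big[\cos(y-\eta_h(x))-\cos(y-\eta_{h-1}(x))\big].$$
The function $\phi_{n,h}$ depends on $\omega$ only through the window
$$\omega^{n,h}=(\omega_{n',j})_{|n'-n|\le1,\ j\le h}\in\{\pm1\}^{3h}.$$
Write $\phi_{n,h}^\varpi$ for the function corresponding to a window $\varpi$. Its $C^2$ norm is $\mathcal O(\delta^h)$, uniformly in $n$ and $\varpi$.

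*The game.* All agents receive the same reward, and all except agent 1 have a single action. The states are $s_0$, the pairs $(n,h)$, and an absorbing state with a single action and zero reward. Let
$$Q_n(x)=\frac{e^{-(x-n)^2}}{Z(x)},\qquad Z(x)=\sum_{n\in\mathbb Z}e^{-(x-n)^2}\in[1,2].$$
At each nonabsorbing state, the action of agent 1 includes a site $n'$ drawn from $Q(x)$. Its other components are drawn independently of $n'$, as follows.

- At $s_0$, it draws a sign $\xi$ with mean $c(F(x)+\cos y)$. The reward is $\xi$, and the next state is $(n',1)$.
- At $(n,h)$, it draws a uniform $\varpi\in\{\pm1\}^{3h}$, and then a sign $\xi$ with mean
$$c\,8^h\phi^\varpi_{n,h}(x,y)\big/(\gamma Q_n(x))^h.$$
The reward is $\xi\,\mathbb 1_{\{\varpi=\omega^{n,h}\}}$. The next state is $(n,h+1)$ if $n'=n$, and is absorbing otherwise.

On $|x-n|\le1$ we have $Q_n\ge1/6$, and $\log Q_n$ has bounded derivatives. The second mean therefore has $C^2$ norm $\mathcal O(c\,h^2(48\delta/\gamma)^h)=\mathcal O(c)$. Choose $c$ so that all means have $C^2$ norm at most $1/2$. Since $Z$ is smooth and periodic, all log-probabilities then have Hessians bounded by an absolute constant. This gives Assumption 2.

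State $(n,h)$ can be visited only at step $h$, and it is visited with probability $Q_n(x)^h$. It contributes exactly $c\,\phi_{n,h}$ to the common utility, which therefore equals (13). Only the rewards depend on $\omega$.

*Unexplored signs.* Draw the signs independently and uniformly. Say that iteration $t$ *exposes* the windows of all states it visits, and all signs $\omega_{n,h}$ with $|n-x_t|<1$. Let $\mathcal F_t$ be generated by the algorithm's own randomness, the first $t$ rollouts, and the signs exposed in the first $t$ iterations.

Observations depend on $\omega$ only through exposed signs. Hence, given $\mathcal F_{t-1}$, the parameter $\theta_t$ is determined and the unexposed signs are independent and uniform. Also, $\nabla\Phi(\theta_t)$ is $\mathcal F_t$-measurable.

Take $t$ large enough that $h(t)\ge1$. Let $n_t$ be the smallest site with $\chi(x_t-n_t)\ge1/2$. Call $t$ *blind* if $\omega_{n_t,h(t)}$ was not exposed earlier. Flipping this sign changes $\eta(x_t)$ by an amount in $[\delta^{h(t)},2\delta^{h(t)}]$. So at least one of its two values gives $|\sin(y_t-\eta(x_t))|\ge\delta^{h(t)}/3$. At a blind iteration, the event
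$$E_t=\big\{\|\nabla\Phi(\theta_t)\|\ge(c/3)\sqrt{f(\log t)}\big\}$$
thus has conditional probability at least $1/2$ given $\mathcal F_{t-1}$.

Lévy's conditional Borel–Cantelli lemma states that, for $E_t\in\mathcal F_t$, almost surely $E_t$ occurs infinitely often exactly when $\sum_t\mathbb P(E_t|\mathcal F_{t-1})=\infty$. Since $f\to0$, only finitely many $E_t$ occur on $\mathcal B$. Therefore, almost surely on $\mathcal B$, only finitely many iterations are blind.

*Long steps are blind.* Put $d_t=\sqrt{3\log t/h(t)}$. A rollout $t'<t$ visits a state $(n,h(t))$ with $|n-x_{t'}|\ge d_t$ with probability at most
$$2\sum_{j\ge0}e^{-h(t)(d_t+j)^2}\le4t^{-3}.$$
Take a union bound over $t'<t$ and apply the Borel–Cantelli lemma. Almost surely, for all large $t$, no earlier rollout has made such a visit.

Deeper states at site $n$ are reached only through $(n,h(t))$. So every sign of depth $h(t)$ exposed before iteration $t$ has $|n|<\max_{t'<t}|x_{t'}|+d_t+1$. Since $|n_t|>|x_t|-1$, any large $t$ violating the inequality in (10) is blind.

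Thus (10) holds almost surely on $\mathcal B$ when $\omega$ is random. Fubini's theorem gives a fixed $\omega$ with the same property. ∎

### C. Proof of Theorem 1

Agreement of the copies follows from Lemma 2.

By (7) and $\sum_kP_k2^{-k}<\infty$, we have $\sum_l\varepsilon_l<\infty$ almost surely. No pass is deleted and the first pass is near, so (6) gives
$$\sum_lg_l<\infty\quad\text{almost surely}.\tag{14}$$
Fix an outcome for which (14) holds and $\mathcal A_k$ holds for all large $k$.

Suppose that stages $k_0+1,\dots,k_1$ are all blocked, with $k_0$ large. The base does not change during these stages. For each such $k$, at least $m_k$ passes after the base have labels above $\tau_k$. Since $\tau_k$ is nonincreasing, summation by parts and (9) give
$$
\begin{aligned}
\sum_{l\text{ after base}}g_l&=\int_0^\infty\#\{l\text{ after base}:g_l>a\}\,da\\
&\ge m_{k_1}\tau_{k_1}+\sum_{k=k_0+1}^{k_1-1}m_k(\tau_k-\tau_{k+1})\\
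&\ge\sum_{k=k_0+1}^{k_1}f(k)(m_k-m_{k-1})\ \ge\ I(k_0,k_1)/C.
\end{aligned}\tag{15}
$$

Condition (1) implies $I(k_0,\infty)=\infty$. By (14) and (15), infinitely many stages are therefore complete. The index of the base then tends to infinity, so the left side of (15) tends to zero as $k_0\to\infty$.

Put $c=(\log2)/(8b)$. By Lemma 4, $I(k_0,e^{ck_0})$ stays bounded away from zero. Hence, for large $k_0$, the stages $k_0+1,\dots,\lceil e^{ck_0}\rceil$ cannot all be blocked.

Now let $k$ be large, and let $k_0$ be the last complete stage before $k$. Then $k\le\lceil e^{ck_0}\rceil$, and so
$$2^{-k_0/8}\le(k-1)^{-b}=\mathcal O(f(k)).\tag{16}$$

Every parameter played in stage $k$ is the rest point of a pass made in stage $k_0$ or later. That pass has $\varepsilon_l\le2^{-k_0/8}$. It either has label at most $f(k)$, or is the base chosen in a stage $k'\in\{k_0,k\}$. In the latter case, its label is at most $2\sum_lg_l/P_{k'}=\mathcal O(2^{-k_0/2})$.

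By (5) and (16), every parameter played in stage $k$ has gradient norm $\mathcal O(f(k))$. By (4) and Definition 2, this is $\mathcal O(f(\log t))$. ∎

### D. Proof of Theorem 2

Let $B_k$ be the gradient norm at the rest point of the base after stage $k$. Let $\Sigma_k$ be the sum of the labels of stage $k$. Sums over $l$ below run over that stage. Its first pass directly follows the base and is near, so (6) gives
$$\Sigma_k\le2\Delta/\rho+2\sum_l\varepsilon_l.\tag{17}$$
If the stage is complete and $l^*$ is the new base, then (5) gives
$$B_k\le2^{1-k}\Sigma_k+\varepsilon_{l^*}.\tag{18}$$

*Blocking is rare.* A blocked stage contains at least $m_k$ consecutive passes with labels above $\tau_k$. On $\mathcal A_k$, for large $k$, each of them has $\varepsilon_l\le\tau_k/4$ and $2\alpha_l\le\tau_k/2$. By (5), they would raise the potential by more than $\rho m_k\tau_k/4=\Delta$, which is impossible. So, for large $k$, the stage is complete on $\mathcal A_k$.

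*Almost sure rate.* By (8), (17) and (18), almost surely $B_k=\mathcal O(2^{-k/8})$. For large $k$, every other parameter played in stage $k$ has gradient norm at most $\tau_k+2^{-k/8}$, by (5). Since $\tau_k\asymp\sqrt{\log k/k}$, the first claim follows from (4).

*Iteration complexity.* Set $\varepsilon_l=0$ for passes that are not executed. Expand the square and apply (7), conditioning on the history before the later pass in each cross term. For large $k$,
$$\mathbb E\Big(\sum_l\varepsilon_l\Big)^2\le C2^k2^{-3k/2}+C4^k4^{-k}\le C.$$
Hence $\mathbb E\Sigma_k^2\le C$ by (17).

Each far pass follows a pass of the same stage with label above $\tau_k$. There are thus at most $\Sigma_k/\tau_k$ far passes, and (7) gives
$$\mathbb E\sum_l\varepsilon_l^2\le C2^k4^{-k}+C2^{-3k/2}\,\mathbb E\Sigma_k/\tau_k\le C2^{-k}.$$
Given the passes, each becomes the base with probability at most $2^{1-k}$. So (18) yields
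$$\mathbb E\big[B_k^2\,\mathbb 1_{\{\text{stage }k\text{ is complete}\}}\big]\le C4^{-k}.$$

If the stage is blocked, then $B_k=B_{k-1}$. By (8), for large $k$ this has probability at most $1/8$ given the earlier stages. Therefore
$$4^k\,\mathbb EB_k^2\le C+\tfrac12\,4^{k-1}\mathbb EB_{k-1}^2 .$$
Since $B_k\le C$ always, it follows that $\mathbb EB_k^2\le C4^{-k}$ for all $k$.

The last record of stage $k$ is generated at the rest point of the base. By Lemma 2, this happens at a deterministic iteration $t\le D(4\cdot8^k+\log_2D)$. Taking the smallest $k\ge3$ with $C4^{-k}\le\epsilon$ gives $T_\epsilon=\mathcal O(\epsilon^{-3/2})$. ∎

### E. Proof of Theorem 3

The class consists of the games of Lemma 5, over all choices of $\beta$.

*Parts (a) and (b).* By (9), both hypotheses imply $f\to0$. For $k\ge4$, choose intervals $[\sigma_k,\sigma_k']$ with $\sigma_k\to\infty$, $\sigma_k'\ge4\sigma_k$ and
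$$I(\sigma_k,\sigma_k')\le4^{-k}.\tag{19}$$
In case (a), take $\sigma_k'=e^{15\sigma_k}$, which Lemma 4 permits. In case (b), take $\sigma_k'=k\sigma_k$, which is possible because $I(\sigma,k\sigma)\le2\sqrt k\,f(\sigma)\lambda(\sigma)$.

For each $u\in[\sigma_k,\sigma_k']$, this interval contains $[u/2,u]$ or $[u,2u]$. By (9) and (19), $f(u)\lambda(u)=\mathcal O(4^{-k})$ there. In particular, $f(u)\le u^{-1/3}$ for large $k$. Hence $h(t)$ is at least a constant times $\log\log t$ whenever $\log t\in[\sigma_k,\sigma_k']$. For such $t$ and large $k$,
$$2+\sqrt{3\log t/h(t)}\le C_0\,\lambda(\log t),\tag{20}$$
where $C_0$ depends only on $\gamma$.

For $a\ge0$, define the nonincreasing function
$$\psi_k(a)=\sup\{f(u):u\in[\sigma_k,\sigma_k'],\ C_0\lambda(u)\ge a\},\qquad \sup\emptyset=0.$$
Comparing the sum with an integral and using (9) and (19),
$$\sum_{n\ge0}\psi_k(n)\le f(\sigma_k)\big(1+C_0\lambda(\sigma_k)\big)+C_0\int_{\sigma_k}^{\sigma_k'}f\,d\lambda=\mathcal O(4^{-k}).$$
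With $n_k=\lceil e^{2\sigma_k}\rceil$, the sequence
$$\beta_n=(1+n)^{-2}+\sum_{k:\,n_k\le n}2^k\psi_k(n-n_k)$$
is therefore summable. Apply Lemma 5, and take the $\omega$ given by its part (ii). We show that $\mathcal B$ has probability zero, which is (2).

Consider an outcome in $\mathcal B$ satisfying (10). The gradients tend to zero and every $\beta_n$ is positive, so $|x_t|$ is unbounded by Lemma 5(i). Let $t_k$ be the first iteration with $|x_t|\ge n_k$. By (10), $|x_t|=\mathcal O(t^{3/2})$, so $\log t_k\ge\sigma_k$ for large $k$. Lemma 5(i) also gives
$$\|\nabla\Phi(\theta_t)\|\ge c_1n_k^{-2}\ge(c_1/4)\,e^{-4\sigma_k}\quad\text{for all }t<t_k.\tag{21}$$

We claim that $\log t_k\le\sigma_k'$ for large $k$, outside a null set.

- In case (a), the gradient norm at $t=\lfloor e^{\sigma_k'}\rfloor$ is $\mathcal O(f(\sigma_k'))=\mathcal O(e^{-5\sigma_k})$. By (21), this $t$ is at least $t_k$.
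- In case (b), polynomial complexity gives $\mathbb E\min_{t'\le t}\|\nabla\Phi(\theta_{t'})\|^2=\mathcal O(t^{-4a})$ for some $a>0$. Markov's inequality and the Borel–Cantelli lemma along powers of two give $\min_{t'\le t}\|\nabla\Phi(\theta_{t'})\|=\mathcal O(t^{-a})$ almost surely. By (21), $\log t_k\le4\sigma_k/a+\mathcal O(1)\le k\sigma_k$.

So (20) applies at $t_k$, and (10) gives
$$0\le\lfloor|x_{t_k}|\rfloor-n_k\le C_0\lambda(\log t_k).$$
By the definition of $\psi_k$ and Lemma 5(i),
$$\|\nabla\Phi(\theta_{t_k})\|\ge c_12^kf(\log t_k)$$
for all large $k$. This contradicts membership in $\mathcal B$.

*Part (c).* Choose increasing integers $n_k\ge k^2$ with $\varphi(\lceil n_k/k\rceil)\le8^{-k}$. Take any game of Lemma 5 with
$$\beta_n=(1+n)^{-2}+\sum_k4^{-k}\,\mathbb 1_{\{n_k\le n\le n_k+k\}}.$$
If $|x_t|$ is bounded, the gradient norms are bounded away from zero and the claim holds. Otherwise, define $t_k$ as above. Because the steps are bounded, for large $k$ we have $t_k\ge n_k/k$ and $|x_{t_k}|\le n_k+k$. Hence
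$$\|\nabla\Phi(\theta_{t_k})\|\ge c_14^{-k}\ge c_12^k\varphi(t_k).\qquad∎$$
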